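# BAG-MARL: Minimax Regret with Polylogarithmic Communication in Additive Linear Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents that share one environment but have private observations, actions and rewards each hold only a part of every transition. Centralized training pools these parts, at a communication cost linear in the number $T$ of episodes. We show that pooling is unnecessary when actions affect the expected return and the law of each observation additively, through known local features of dimension $d$. For $N$ agents, $H$ steps and team returns in $[0,1]$, our Batch-Average Gossiping algorithm, BAG-MARL, has regret $\tilde O(NdH\sqrt T)$ against the best centralized policy, plus a term polylogarithmic in $T$. No centralized learner can improve the leading term beyond logarithms. The total number of bits exchanged is polynomial in the problem parameters and $\log T$. This guarantee needs short descriptions of each agent's available features and is not computationally efficient. The first stage alone needs no such descriptions, runs in polynomial time for finite action sets, and has $\sqrt T$ regret with a larger polynomial factor. We also show that matching a centralized model estimate on given data can take $\Omega(T)$ bits, and that additivity of only the mean next state does not suffice.**

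***Index Terms*—Multi-Agent RL, Communication Complexity, Optimism, Gossip**

## I. Introduction

A basic question in cooperative multi-agent reinforcement learning (MARL) is whether agents must pool their experience to learn as fast as a centralized learner. Wendl's OG-MARL [23] proposes that they need not when the dynamics are additive. Each agent fits a world model to its own zero-padded actions, the agents gossip the parameters, and all plan optimistically.

The consensus theorem of [23] recovers the posterior for the pooled zero-padded inputs. This differs from the posterior given the joint actions, whose Gram matrix contains products of different agents' features. For example, if two agents always have equal features, each credits the whole effect to itself, and their summed prediction doubles it. The missing products can be expensive to obtain (Section VI).

Other work leaves this difficulty open. In parallel and federated RL [9, 16, 18], every agent sees complete transitions of its own copy of the environment, and logarithmic communication suffices [16]. For a shared environment, existing methods exchange raw transitions [9], have bounds that grow with the number of joint actions [25], or reach an equilibrium that need not be optimal for the team [22, 24]. Value decomposition has been analyzed for additive games, but with centralized data that is assumed to be exploratory [8]. Even for bandits, the protocol of [4] for split features communicates in every round.

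We assume that the *laws* of the observations are additive and linear in local features. Under this assumption, we:

- Give a gossip algorithm with $\sqrt T$ team regret and polylogarithmically many bits, which runs in polynomial time for finite action sets (Theorem 1).
- Attain the centralized minimax regret for large $T$, up to logarithms, still with polylogarithmically many bits. This needs describable feature sets and unrestricted local computation (Theorem 2 and Proposition 1).
- Show that reproducing the centralized estimate can require linear communication, and that the mean-additive dynamics of [23] can require exponential communication (Propositions 2 and 3).

To our knowledge, no earlier method obtains $\sqrt T$ team regret with polylogarithmic communication in such games.

Several ingredients are known. Regression on group averages goes back to Wald [21]. Expected features replace individual contexts in [11] and reduce linear MDPs to bandits in [17]. We use perturbations along confidence axes [6], perturbed value iteration [26], bonuses for unknown states [3] and determinant doubling [1]. Our second stage combines average Bellman errors [7, 13], the decomposition of value into action gaps [19] and sensitivity sampling [15]. The new steps are an optimistic planner that needs only sums of local averages (Lemma 5), and a localization argument that compresses an arbitrarily long batch to polylogarithmic size (Lemmas 7 and 8).

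## II. Problem Statement

### A. Markov Game with Private Information

There are $N$ agents and $T$ episodes of $H$ steps. States lie in a standard Borel space, and $s_1$ has a fixed unknown law. At step $h$, agent $i$ sees a measurable function $o_h^i$ of $s_h$ and chooses $a_h^i$ from a compact metric space $\mathcal A^i$. The next state is drawn from an unknown kernel $P_h(\cdot\mid s_h,a_h^1,\dots,a_h^N)$.

Over the episode, agent $i$ collects a private return $r^i\ge0$. The team return $r=\sum_i r^i$ is at most $1$. Agents communicate only between episodes.

### B. Cooperative Objective

Let $\Pi$ contain all joint policies, including those that use the full history of states and actions. Write $J(\pi)=\mathbb E_\pi r$, $J^*=\sup_\Pi J$ and $\Delta(\pi)=J^*-J(\pi)$. If $\pi_t$ is played in episode $t$, the regret is
$$R(T)=\sum_{t=1}^T\Delta(\pi_t).$$
Our algorithms play only *local* policies, in which $a_h^i$ is a function of $o_h^i$.

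The policy $\pi\circ_h\pi'$ follows $\pi$ in steps $1,\dots,h$ and $\pi'$ afterwards. We often use the following coupling. If two policies act identically until an event of probability $q$ occurs, their episodes can be made to agree outside that event. Their values then differ by at most $q$.

### C. Additive Dynamics and Communication

Agent $i$ knows features $\varphi_h^i(o,a)\in\mathbb R^d$ of norm at most $1$, measurable in $o$ and continuous in $a$. It has a reference action $0$ with $\varphi_h^i(o,0)=0$, which can be arranged by subtraction and rescaling.

Put $p=1+NdH$. We zero-pad the features into $\mathbb R^p$, with one slot for each pair $(i,h)$ and a constant coordinate $e_0$. The slots of step $h$ form *block* $h$. Let $\mathcal X_h$ be the span of $e_0$ and blocks $1,\dots,h$, and define
$$\psi=e_0+\sum_{i,h}\varphi_h^i(o_h^i,a_h^i),\qquad x(\pi)=\mathbb E_\pi\psi .$$
Then $\|\psi\|\le\sqrt p$. For $v\in\mathcal X_h$, the number $\langle v,x(\pi)\rangle$ depends only on the first $h$ steps of $\pi$.

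**Assumption 1** (Additive Linear Dynamics)**.** *For a known $B\ge1$:*

*(a) There is $\theta_r$ with $\|\theta_r\|\le B$ and $J(\pi)=\langle\theta_r,x(\pi)\rangle$ for all $\pi\in\Pi$.*

*(b) For every $i,h$ and measurable $g$ with values in $[0,1]$, there is $\theta\in\mathcal X_{h-1}$ with $\|\theta\|\le B$ and $\mathbb E_\pi g(o_h^i)=\langle\theta,x(\pi)\rangle$ for all $\pi\in\Pi$.*

For example, suppose that every $[0,1]$-valued function $g$ of the state satisfies
$$\mathbb E[g(s_{h+1})\mid s_h,a_h]=\mathbb E[g(s_{h+1})\mid s_h,0]+\sum_i\langle\varphi_h^i(o_h^i,a_h^i),\mu_{h,g}^i\rangle$$
with $\|\mu_{h,g}^i\|\le B_0$, and that the mean reward of each step has the same form. Unrolling the first term gives Assumption 1 with $B=H(1+\sqrt{NH}B_0)$. This covers linear MDPs [14] with concatenated local features, and decomposable games [8] with linear components. It also allows an arbitrary action-independent drift.

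Only the marginal law of each observation is constrained. The same unrolling therefore covers linear influence models [2], in which each agent's next observation is drawn from a mixture of kernels controlled by the individual agents. The observations of different agents may be arbitrarily correlated.

**Assumption 2** (Communication Graph)**.** *The graph has a doubly stochastic weight matrix $W$ with known $\sigma=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$.*

The last assumption is used only for Theorem 2.

**Assumption 3** (Describable Menus)**.** *For every $h$, $o$ and $\epsilon\in(0,\frac12)$, agent $i$ can describe its menu $\{\varphi_h^i(o,a):a\in\mathcal A^i\}$ to the others, within Hausdorff distance $\epsilon$, using $\ell\log(1/\epsilon)$ bits.*

Up to logarithms, finite action sets give $\ell=d\max_i|\mathcal A^i|$. Commonly known Lipschitz features on a bounded Euclidean observation space give $\ell$ equal to its dimension, even for continuous actions.

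We write $\|v\|_\Lambda^2=v^\top\Lambda v$. The notation $\tilde O$ hides polylogarithmic factors in $p$, $B$, $T$, $1/(1-\sigma)$ and $1/\delta$, where $\delta\in(0,1)$ is the failure probability. Local arithmetic is exact, and all messages are finite bit strings.

## III. BAG-MARL: Batch-Average Gossiping MARL

We describe the world model, the planner and then the two stages of the algorithm. They use the constants
$$\iota=1+\sqrt{2\log(8pT/\delta)},\qquad m=\lceil p\log_2(1+T)\rceil,\qquad Q=25p^2m^2,$$
$$\beta=3(H+1)NB\iota\sqrt{mp},\qquad G=1344\,p^2NH\iota\beta .$$

### A. A World Model from Batch Averages

A *run* of length $n$ plays one local policy for $n$ fresh episodes. Suppose a statistic is a sum of local terms, as $r$ and $\psi$ are. Its average over a run is then a sum of local averages. Each agent rounds its share toward zero to a multiple of $1/(NT)$, and gossip gives everyone the exact sum (Lemma 1).

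The agents store a list $\mathcal D$ of triples $(\pi_k,n_k,\bar x_k)$, where $\bar x_k$ is the average of $\psi$ over a run of $\pi_k$ of length $n_k$. Each agent stores only its own part of $\pi_k$. Set
$$\Lambda=I+\sum_k n_k\bar x_k\bar x_k^\top .$$
All agents know this matrix, including its cross-agent entries.

To model a statistic $Y$, they run each $\pi_k$ again for $n_k$ episodes, gossip the average $\bar Y_k$, and compute
$$\mathrm{Fit}_h(Y)=\arg\min_{v\in\mathcal X_h}\ \|v\|^2+\sum_k n_k\big(\bar Y_k-\langle v,\bar x_k\rangle\big)^2 .$$

### B. Planning with Suspect Actions

The usual uncertainty bonus is not a sum of local terms. Linear perturbations are, but they can make estimated values grow exponentially with $H$. We prevent this by setting aside actions that look implausibly good and rewarding visits to the observations where they occur.

The routine Plan takes a threshold $M\ge1$ and a finite list of objectives $(\xi^\alpha,b^\alpha)\in\mathbb R^p\times\mathbb R_+$. It sets $v_H^\alpha=\mathrm{Fit}_H(r)+\xi^\alpha$. For $h=H,\dots,1$ it then does the following, for all objectives together.

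1. Let $w_h^\alpha$ be block $h$ of $v_h^\alpha$.
2. Call action $a$ *suspect* at $(i,h,o)$ if $\langle\varphi_h^i(o,a),w_h^\alpha\rangle>M$ for some $\alpha$. Let $u_h^i(o)\in\{0,1\}$ indicate that a suspect action exists.
3. Let $f_h^{\alpha,i}(o)\in[0,M]$ be the maximum of $\langle\varphi_h^i(o,a),w_h^\alpha\rangle$ over non-suspect actions. The policy $\pi^\alpha$ plays a measurably chosen maximizer.
4. Set $v_{h-1}^\alpha=v_h^\alpha-w_h^\alpha+\mathrm{Fit}_{h-1}\big(\sum_i(f_h^{\alpha,i}+b^\alpha u_h^i)(o_h^i)\big)$.

Action $0$ is never suspect, and all objectives share the same suspect actions.

### C. First Stage: Exploration

Given $b\ge2$, put $M=6NHb$ and $L=16\sqrt p\,\beta NHb$. Objective $0$ is $(0,2b)$. The other $2p$ objectives are $(\pm L\Lambda^{-1/2}e_j,\,b)$, where $e_j$ ranges over the standard basis. After planning, we form two kinds of local *candidate* policies.

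- The *hybrids* are $\pi^0\circ_h\pi^\alpha$, for all $\alpha$ and $0\le h\le H$.
- For each $\alpha$, $i$ and $h\ge1$ there are two *probes*. Both follow $\pi^0\circ_h\pi^\alpha$, except when agent $i$ has an action with $\langle\varphi_h^i,w_h^\alpha\rangle>M$ at step $h$. In that case agent $i$ plays such an action in one probe and $0$ in the other.

**Algorithm 1** Explore$(b,\bar n)$, where $\bar n$ is a power of two

1. Start with $\mathcal D=\emptyset$.
2. Begin a round: call Plan and form the candidates.
3. For $n=1,2,4,\dots,\bar n$, run each candidate for $n$ episodes and gossip its feature average $\bar x$. As soon as some candidate $\pi$ has $n\|\bar x\|_{\Lambda^{-1}}^2\ge1$, add $(\pi,n,\bar x)$ to $\mathcal D$ and go to line 2.
4. If no candidate passes this test, return $\mathcal D$ and $\pi^0$.

### D. Second Stage: Optimism on Compressed Batches

For $w\in\mathbb R^p$, define the local gaps and their total
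$$\mathrm{gap}_h^i(w)=\max_a\langle\varphi_h^i(o_h^i,a),w\rangle-\langle\varphi_h^i(o_h^i,a_h^i),w\rangle,\qquad \Gamma_w=\sum_{i,h}\mathrm{gap}_h^i(w).$$
Gaps are nonnegative and convex in $w$. Let $\pi_w$ be a local greedy policy, under which $\Gamma_w=0$. Put
$$D=42\beta G\sqrt{mp},\qquad b=4Dp,\qquad A=4p^2QG^2b^2,\qquad V=2p^{3/2}B .$$

*1) Localization.* If $T\ge(QGb)^2$, run Explore$(b,\bar n)$, where $\bar n$ is the largest power of two not exceeding $T/(QGb)^2$. Then call Plan with the single objective $(0,0)$ and $M=2$, obtaining vectors $v_h$. Let
$$Z_h=\{v_h\pm D\sqrt p\,y_j\}_j ,$$
where $(y_j)$ is a $\Lambda$-orthonormal basis of $\mathcal X_h$. Let $\mathcal H$ consist of all $w\perp e_0$ with $\|w\|\le pB$ whose block $h$ equals block $h$ of some point of $\operatorname{conv}Z_h$, for every $h$. Define
$$\mathrm{env}_h^i=\frac1{pT}+\sum_{z\in Z_h}\mathrm{gap}_h^i(z),\qquad \mathrm{Env}=\sum_{i,h}\mathrm{env}_h^i .$$
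By convexity, $\mathrm{gap}_h^i(w)\le\mathrm{env}_h^i$ for $w\in\mathcal H$.

If $T<(QGb)^2$, skip these steps and let $\mathcal H=\{w\perp e_0:\|w\|\le pB\}$.

In both cases $\Gamma_w\in[0,V]$ on $\mathcal H$, and $\Gamma_w$ is $2\sqrt p$-Lipschitz in $w$. Fix a common $1/(2\sqrt pT)$-net $\mathcal H'\subseteq\mathcal H$ of size at most $(1+2VT)^p$, and set
$$\bar k=\lceil p\log_2(1+4B^2V^2T)\rceil,\qquad \tau=3\iota\sqrt{\bar k},\qquad \chi=\log(10NT|\mathcal H'|/\delta).$$

*2) Summaries.* To *summarize $\pi$ at level $n$*, run it for $n'=n+\lceil5\tau V\chi\sqrt n\rceil$ episodes. Agent $i$ then holds $n'H$ items, one for each episode and step. Let $S^i$ be the sum of their values of env, divided by $n'$.

The agent draws $n_s=\lceil200A^2\tau^2\chi\rceil$ items independently, with probabilities proportional to env. For each draw it broadcasts the step, the menu, the played feature and the weight $S^i/(n_s\,\mathrm{env})$. If localization was skipped, it instead broadcasts all items with weight $1/n'$.

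Let $\tilde\Gamma(w)$ be the weighted sum of the gaps of all decoded items. Weights and features are polynomially bounded, so $\tilde O(\ell+d)$ bits per item keep the total decoding error below $1/T$ on $\mathcal H$.

**Algorithm 2** BAG-MARL

Perform localization. Then, for $k=1,2,\dots$, until $T$ episodes have been played:

1. Choose $(c_k,w_k)\in[0,1]\times\mathcal H'$ with the largest $c$, subject to
$$\sum_{j<k}n_j\big(\bar r_j+\tilde\Gamma_j(w)-c\big)^2\le\tau^2. \tag{1}$$
2. Test $\pi_k=\pi_{w_k}$ on runs of length $n=1,2,4,\dots$, until the average return satisfies $\sqrt n\,(c_k-\bar r)\ge4\tau$. Call the final values $n_k$ and $\bar r_k$.
3. Summarize $\pi_k$ at level $n_k$ to obtain $\tilde\Gamma_k$.

Here the index $k$ starts afresh, and ties are broken by a common rule. If (1) is infeasible or more than $\bar k$ tests end, the agents stop communicating and play arbitrarily. We show that this has probability at most $\delta$.

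## IV. Accuracy of the Distributed World Model

**Lemma 1** (Exact Consensus)**.** *Under Assumption 2, if each agent holds an integer of absolute value at most $2^k$, all agents can learn the exact sum in $K=\lceil(k+2\log(2N))/(1-\sigma)\rceil$ gossip steps, with $O(k+\log(2NK))$ bits per message.*

*Proof.* After $K$ exact steps, each value is within $\sigma^K\sqrt N2^k\le1/(4N)$ of the mean. Rounding each message to accuracy $1/(8NK)$ adds at most $1/(8N)$, because $W$ is stochastic. Each agent multiplies by $N$ and rounds to the nearest integer. □

A broadcast is a sum with one contributor. Thus each gossiped average, and each broadcast bit, costs $\tilde O(1/(1-\sigma))$ bits per edge.

Let $\mathcal E$ be the following event. Whenever a statistic with values in $[-S,S]$, $S\ge1$, is averaged over a run of length $n$ in Fit or in a test, the result is within $S\iota/\sqrt n$ of its expectation. Every statistic is fixed before its run, there are at most $pT$ such scalar averages, and rounding contributes at most $1/T$. Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-\delta/4$. On $\mathcal E$, feature averages satisfy
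$$\|\bar x-x(\pi)\|\le\iota\sqrt{p/n}. \tag{2}$$

Each addition to $\mathcal D$ at least doubles $\det\Lambda$, and $\det\Lambda\le(\operatorname{tr}\Lambda/p)^p\le(1+T)^p$. Hence $|\mathcal D|\le m$ always. Lemmas 2–7 are stated under Assumptions 1 and 2 and on $\mathcal E$.

**Lemma 2** (Calibration)**.** *Let $S\ge1$. Let $Y=r$ and $h=H$, or let $Y=\sum_ig^i(o_{h+1}^i)$ with $0\le g^i\le S$. Let $\theta\in\mathcal X_h$ be the coefficient of $Y$ given by Assumption 1, so that $\|\theta\|\le NSB$. Then*
$$\|\mathrm{Fit}_h(Y)-\theta\|_\Lambda\le\beta S/(H+1).$$

*Proof.* Define $\Phi v=(v,(\sqrt{n_k}\langle v,\bar x_k\rangle)_k)$ and $y=(0,(\sqrt{n_k}\bar Y_k)_k)$. Then $\|\Phi v\|=\|v\|_\Lambda$, and $\Phi\,\mathrm{Fit}_h(Y)$ is the orthogonal projection of $y$ onto $\Phi\mathcal X_h$. The error is therefore at most $\|y-\Phi\theta\|$.

By $\mathcal E$ and (2), $\sqrt{n_k}|\bar Y_k-\langle\theta,\bar x_k\rangle|\le2NSB\iota\sqrt p$. Hence $\|y-\Phi\theta\|\le3NSB\iota\sqrt{mp}$. □

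Fix one objective of Plan and omit $\alpha$ from $v,w,f,\xi$. Define
$$\gamma_h^i=f_h^i(o_h^i)-\langle\varphi_h^i(o_h^i,a_h^i),w_h\rangle,\qquad U_h(\pi)=\mathbb E_\pi\sum_{h'>h}\sum_iu_{h'}^i(o_{h'}^i).$$
The term $\gamma_h^i$ is nonnegative for non-suspect actions and zero for the action of $\pi^\alpha$.

**Lemma 3** (Planning Identity)**.** *For each $0\le h\le H$ there is $\varepsilon_h$ with $\|\varepsilon_h\|_\Lambda\le\beta(M+b^\alpha)$ such that, for all $\pi\in\Pi$,*
$$F_h(\pi):=J(\pi)+b^\alpha U_h(\pi)+\langle\xi+\varepsilon_h,x(\pi)\rangle=\langle v_h,x(\pi)\rangle-\mathbb E_\pi\sum_{h'>h}\sum_i\gamma_{h'}^i. \tag{3}$$

*Proof.* The vector $v_h$ equals $\xi-\sum_{h'>h}w_{h'}$ plus at most $H+1$ fits. Let $\varepsilon_h$ be the sum of their errors, which Lemma 2 bounds. Take the inner product with $x(\pi)$ and apply Assumption 1 to each true coefficient. □

**Lemma 4** (Optimal Policy)**.** *There are $w^*\perp e_0$ and $v_h^*\in\mathcal X_h$, all of norm at most $(1+NH)B$, such that $v_h^*$ and $w^*$ agree on block $h$ and, for all $\pi\in\Pi$,*
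$$\langle v_h^*,x(\pi)\rangle=J(\pi)+\mathbb E_\pi\sum_{h'>h}\sum_i\mathrm{gap}_{h'}^i(w^*). \tag{4}$$
*For $\pi^*=\pi_{w^*}$, the policy $\pi\circ_h\pi^*$ is thus a best continuation of $\pi$, with value $\langle v_h^*,x(\pi)\rangle$. In particular, $J(\pi)+\mathbb E_\pi\Gamma_{w^*}=J^*$.*

*Proof.* Start with $v_H^*=\theta_r$. Given (4) at level $h$, let $w_h^*$ be block $h$ of $v_h^*$, and put $g^i(o)=\max_a\langle\varphi_h^i(o,a),w_h^*\rangle\ge0$.

Suppose $g^i(o_h^i)>1$ with probability $q>0$ under some policy. On that event, let agent $i$ play either the maximizer or $0$, and let everyone act greedily after step $h$. By (4) the two values differ by more than $q$, which contradicts the coupling bound.

So $g^i\le1$ almost surely under every policy. Define $v_{h-1}^*$ by adding the coefficients of the functions $\min(g^i,1)$ to $v_h^*-w_h^*$. This gives (4) at level $h-1$. Each $v_h^*$, and also $w^*=\sum_hw_h^*$, is a coordinate projection of a sum of at most $1+NH$ vectors of norm at most $B$. □

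## V. Regret Analysis

### A. Optimism Lemma

The next lemma shows that the candidates control the uncertainty of every joint policy.

**Lemma 5** (Optimism)**.** *In a round of Explore, let $\kappa=2L\max_\pi\|x(\pi)\|_{\Lambda^{-1}}$, with the maximum over the candidates. Every $\pi\in\Pi$ satisfies*
$$J(\pi)+\frac b{2\sqrt p}\|x(\pi)\|_{\Lambda^{-1}}\le J(\pi^0)+7p\kappa, \tag{5}$$
*and every candidate has $\Delta(\pi)\le14p\kappa$.*

*Proof.* Use (3) with $h=0$. Write $U=U_0$, write $F^\alpha$ for $F_0$ under objective $\alpha$, and write $v_0^\alpha=c^\alpha e_0$. Since $M+b^\alpha\le8NHb$, we have $\|\varepsilon_0^\alpha\|_\Lambda\le L/(2\sqrt p)$. Every candidate therefore satisfies
$$|F^\alpha(\pi)-J(\pi)-b^\alpha U(\pi)|\le\kappa\quad\text{for all }\alpha. \tag{6}$$

*a) Suspect actions are rare under $\pi^0$.* Consider the two probes for $(\alpha,i,h)$, and let $q$ be the probability of the event that triggers them. By (3), their values of $F^\alpha$ differ by at least $Mq$. By coupling, their values of $J+b^\alpha U$ differ by at most $(1+2bNH)q\le Mq/2$. So (6) gives $q\le4\kappa/M$. Summing over the $(2p+1)NH$ triples,
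$$bU(\pi^0)\le2p\kappa. \tag{7}$$

*b) Hybrids are nearly as good as $\pi^0$.* Let $\pi=\pi^0\circ_h\pi^\alpha$ with $\alpha\ne0$. Neither $\pi$ nor $\pi^0$ uses suspect actions, so (3) gives $F^0(\pi)\le F^0(\pi^0)$ and $F^\alpha(\pi)\ge F^\alpha(\pi^0)$. With (6),
$$J(\pi)+2bU(\pi)\le J(\pi^0)+2bU(\pi^0)+2\kappa,$$
$$J(\pi)+bU(\pi)\ge J(\pi^0)+bU(\pi^0)-2\kappa.$$
Twice the second inequality minus the first gives $J(\pi)\ge J(\pi^0)-6\kappa$. This is why objective $0$ has a doubled bonus.

For $h=0$, the first inequality together with (6) and (7) gives
$$c^\alpha=F^\alpha(\pi^\alpha)\le J(\pi^0)+7p\kappa. \tag{8}$$

*c) Arbitrary policies.* Given $\pi\in\Pi$, let $\pi'$ follow it until some agent first has a suspect action available. From that step on, all agents play $0$. If this happens with probability $q$, then
$$U(\pi')\ge q,\qquad J(\pi')\ge J(\pi)-q,\qquad \|x(\pi)-x(\pi')\|\le\sqrt p\,q.$$
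Some $\alpha\ne0$ has $\langle\xi^\alpha,x(\pi')\rangle\ge L\|x(\pi')\|_{\Lambda^{-1}}/\sqrt p$. Since $\pi'$ avoids suspect actions,
$$c^\alpha\ge F^\alpha(\pi')\ge J(\pi)+(b-1)q+\frac L{2\sqrt p}\|x(\pi')\|_{\Lambda^{-1}}\ge J(\pi)+\frac b{2\sqrt p}\|x(\pi)\|_{\Lambda^{-1}}.$$
The last step uses $L\ge b\ge2$ and $\Lambda\succeq I$. With (8), this proves (5).

In particular, $\Delta(\pi^0)\le7p\kappa$. A hybrid loses at most $6\kappa$ more, and a probe at most a further $4\kappa/M$. □

### B. Regret Bound in Polynomial Time

**Lemma 6** (Coverage)**.** *If $Q\bar n\le T$, then Explore$(b,\bar n)$ returns $\pi^0$ and $\mathcal D$ such that*
$$\Delta(\pi^0)\le Gb/\sqrt{\bar n},\qquad \Delta(\pi_k)\le Gb/\sqrt{n_k}\ \text{ for each stored }\pi_k, \tag{9}$$
$$\|x(\pi)\|_{\Lambda^{-1}}\le\lambda(\pi):=\frac{2\sqrt p}b\Delta(\pi)+G\sqrt{p/\bar n}\quad\text{for all }\pi\in\Pi. \tag{10}$$
*Together with one further single-objective call of Plan, it uses at most $Q$ runs and has regret at most $QGb\sqrt{\bar n}$.*

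*Proof.* There are at most $m+1$ rounds. Each has at most $3p^2m$ runs for fits, and at most $9p^2$ candidates tested at no more than $m$ lengths. The further call uses at most $pm$ runs. The total is at most $Q$, so the episodes suffice.

Let $n$ be the last length tested in a round. If $n\ge2$, all candidates failed at length $n/2$, and (2) gives $\|x(\pi)\|_{\Lambda^{-1}}\le3\iota\sqrt{p/n}$ for each of them. For $n=1$ this bound is trivial. Hence $14p\kappa\le Gb/\sqrt n$.

Lemma 5 now gives (9). In the last round $n=\bar n$, and (5) gives (10). Any run of length $n''$ uses a policy with $\Delta\le Gb/\sqrt{n''}$, so it costs at most $Gb\sqrt{\bar n}$. □

**Theorem 1** (Efficient Decentralized Learning)**.** *Under Assumptions 1 and 2, there is an algorithm that gossips only averages over runs, sends $\tilde O(p^5/(1-\sigma))$ bits per edge in total, and with probability at least $1-\delta$ has*
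$$R(T)\le5G\sqrt{QT}=\tilde O(Bp^7\sqrt T).$$
*For finite action sets, its number of arithmetic operations and feature evaluations is polynomial in $p$, $T$, $\max_i|\mathcal A^i|$, $\log(B/\delta)$ and $1/(1-\sigma)$.*

*Proof.* If $T<Q$, any policy meets the bound. Otherwise let $\bar n$ be the largest power of two not exceeding $T/Q$. Run Explore$(2,\bar n)$ and then keep playing $\pi^0$. By Lemma 6,
$$R(T)\le2QG\sqrt{\bar n}+2GT/\sqrt{\bar n}\le5G\sqrt{QT}.$$
At most $pQ$ averages are gossiped. The computations consist of linear algebra in dimension $p$ and maximizations over one agent's actions. □

### C. Localization and Compression

A large $b$ makes the coefficient of $\Delta$ in (10) small. We use this to show that the total gap of every hypothesis in $\mathcal H$ is bounded by one statistic whose mean is small under all nearly optimal policies. Note that $\beta$, $G$, $Q$ and $D$ do not depend on $b$.

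**Lemma 7** (Localization)**.** *If $T\ge(QGb)^2$, localization has regret at most $\sqrt T$. Moreover $w^*\in\mathcal H$, $\mathrm{Env}\le A$, and*
$$\mathbb E_\pi\mathrm{Env}\le A\big(\Delta(\pi)+T^{-1/2}\big)\quad\text{for all }\pi\in\Pi.$$

*Proof.* The regret bound follows from Lemma 6. Put $\eta=2\sqrt p/b=1/(2D\sqrt p)$, so that $2\beta\eta\le\frac14$. Let $\hat\pi$ be the policy of the final call of Plan. For that call, $\|\varepsilon_h\|_\Lambda\le2\beta$.

*a) Predicted values.* Fix $\pi$ and $h$. Let $\pi'=\pi\circ_h\pi^*$ and $\zeta=2\beta\lambda(\pi)$. Any $\pi''$ that agrees with $\pi$ in the first $h$ steps has $J(\pi'')\le J(\pi')$. Since $\Delta(\pi')\le\Delta(\pi)$, (10) gives
$$|F_h(\pi'')-J(\pi'')|\le2\beta\lambda(\pi'')\le\zeta+\tfrac14\big(J(\pi')-J(\pi'')\big). \tag{11}$$
Hence $\langle v_h,x(\pi)\rangle=F_h(\pi\circ_h\hat\pi)\le J(\pi')+\zeta$.

For the other direction, let $\pi^+$ and $\pi^-$ follow $\pi'$ until the first step after $h$ at which some agent has a suspect action. Let $q$ be the probability that this step exists. From that step on they follow $\hat\pi$, with one exception: at that step, the first such agent plays a suspect action under $\pi^+$ and $0$ under $\pi^-$.

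Both values lie in $[J(\pi')-q,J(\pi')]$. By (3) and (11),
$$2q\le F_h(\pi^+)-F_h(\pi^-)\le q+2\zeta+q/2,$$
so $q\le4\zeta$. Since $\pi^-$ avoids suspect actions after step $h$,
$$\langle v_h,x(\pi)\rangle\ge F_h(\pi^-)\ge J(\pi')-\tfrac54q-\zeta\ge J(\pi')-6\zeta.$$
By Lemma 4, we conclude that $|\langle v_h-v_h^*,x(\pi)\rangle|\le12\beta\lambda(\pi)$.

*b) Parameters.* Lemmas 2 and 4 give $\|v_h\|+\|v_h^*\|\le2B+3NHB+2\beta\le3\beta$. By (9), stored policies have $\sqrt{n_k}\lambda(\pi_k)\le3G\sqrt p$. With (2) and part a),
$$\|v_h-v_h^*\|_\Lambda\le3\beta+\sqrt m\,\big(36\beta G\sqrt p+3\beta\iota\sqrt p\big)\le D.$$
The set $\operatorname{conv}Z_h$ contains the $\Lambda$-ball in $\mathcal X_h$ of radius $D$ around $v_h$. Thus $w^*\in\mathcal H$.

Each $z\in Z_h$ has $\|z-v_h^*\|_\Lambda\le2D\sqrt p=1/\eta$ and $\|z\|\le2D\sqrt p$. Its gaps are therefore at most $b$, and $\mathrm{Env}\le3p^2b\le A$.

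*c) Gaps.* Fix $z\in Z_h$, and again let $\pi'=\pi\circ_h\pi^*$. Let $\pi''$ follow $\pi$ before step $h$, act greedily for $z$ at step $h$, and follow $\pi^*$ afterwards. Since $z\in\mathcal X_h$, Lemma 4 and (10) give
$$\begin{aligned}
\mathbb E_\pi\sum_i\mathrm{gap}_h^i(z)&=\langle z,x(\pi'')-x(\pi')\rangle\\
&\le\Delta(\pi')-\Delta(\pi'')+\big(\lambda(\pi')+\lambda(\pi'')\big)/\eta\\
&=2\Delta(\pi')+Gb/\sqrt{\bar n}.
\end{aligned}$$
The unknown loss $\Delta(\pi'')$ cancels. Sum over the at most $2pH$ pairs $(h,z)$, and use $\Delta(\pi')\le\Delta(\pi)$ and $\bar n\ge T/(2(QGb)^2)$. □

A test can reach length $n$ only if its policy has loss of order $\tau/\sqrt n$. The mean of Env then shrinks at the same rate as the accuracy we need. So the required number of sampled items does not grow with $n$.

**Lemma 8** (Compression)**.** *Suppose localization was skipped or the conclusions of Lemma 7 hold. Let $n\le T$ and $\Delta(\pi)\le8\tau/\sqrt n$. With probability at least $1-\delta/(2T)$, a summary of $\pi$ at level $n$ satisfies*
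$$|\tilde\Gamma(w)-\mathbb E_\pi\Gamma_w|\le\frac{\mathbb E_\pi\Gamma_w}{8\tau}+\frac3{\sqrt n}\quad\text{for all }w\in\mathcal H'.$$

*Proof.* Let $\mu=\mathbb E_\pi\Gamma_w$, and let $\bar\Gamma(w)$ be the average over the whole run. By Bernstein's inequality, except with probability $2e^{-\chi}$,
$$|\bar\Gamma(w)-\mu|\le\sqrt{\frac{2V\mu\chi}{n'}}+\frac{V\chi}{n'}\le\frac\mu{8\tau}+\frac{5\tau V\chi}{n'}\le\frac\mu{8\tau}+\frac1{\sqrt n}.$$

Now suppose that items are sampled. Lemma 7 gives $\mathbb E_\pi\mathrm{Env}\le9A\tau/\sqrt n$. By Bernstein's inequality again, except with probability $e^{-\chi}$,
$$\sum_iS^i\le2\,\mathbb E_\pi\mathrm{Env}+2A\chi/n'\le20A\tau/\sqrt n.$$
Given the run, agent $i$'s contribution is an average of $n_s$ independent variables in $[0,S^i]$, whose mean is its share of $\bar\Gamma(w)$. By Hoeffding's inequality its error is at most $S^i\sqrt{\chi/(2n_s)}$, except with probability $2e^{-\chi}$. These errors sum to at most $1/\sqrt n$.

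Decoding adds at most $1/T$. The total failure probability is at most $5N|\mathcal H'|e^{-\chi}=\delta/(2T)$. □

### D. Minimax Regret Bound

**Theorem 2** (Centralized Regret with Polylogarithmic Communication)**.** *Under Assumptions 1–3, with probability at least $1-\delta$, BAG-MARL has*
$$R(T)=\tilde O\big(NdH\sqrt T+B(NdH)^{9/2}\big).$$
*It sends at most $(1+\ell)\operatorname{poly}(N,d,H,B)\cdot\tilde O\big(1/(1-\sigma)\big)$ bits per edge in total.*

*Proof.* The hypotheses of Lemma 8 are determined before each summary is drawn, and there are at most $T$ summaries. So with probability at least $1-\delta$, the event $\mathcal E$ holds and every summary that meets those hypotheses satisfies the conclusion. We work on this event.

*a) Tests.* If round $k$ begins a test run of length $n$, then
$$c_k-J(\pi_k)\le8\tau/\sqrt n. \tag{12}$$
This is trivial for $n=1$. Otherwise the test did not end at $n/2$, which gives the bound $(4\tau+\iota)/\sqrt{n/2}$.

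*b) Optimism.* Define
$$\mathrm{err}_j(c,w)=J(\pi_j)+\mathbb E_{\pi_j}\Gamma_w-c,\qquad \widehat{\mathrm{err}}_j(c,w)=\bar r_j+\tilde\Gamma_j(w)-c.$$
We show by induction that, for $k\le\bar k+1$, (1) is feasible and $c_k\ge J^*$.

For $j<k$, the induction hypothesis and (12) show that Lemma 8 applies to $\tilde\Gamma_j$. For $c\le c_j$, (12) also gives $\mathbb E_{\pi_j}\Gamma_w\le|\mathrm{err}_j|+8\tau/\sqrt{n_j}$. Hence, for $c\le c_j$ and $w\in\mathcal H'$,
$$\sqrt{n_j}\,|\widehat{\mathrm{err}}_j-\mathrm{err}_j|\le\iota+4+\tfrac18\sqrt{n_j}\,|\mathrm{err}_j|. \tag{13}$$
Let $w'\in\mathcal H'$ be nearest to $w^*$. By Lemma 4, $|\mathrm{err}_j(J^*,w')|\le1/T$. Since $\iota\ge3$, (13) gives $\sqrt{n_j}|\widehat{\mathrm{err}}_j(J^*,w')|\le3\iota$. So $(J^*,w')$ satisfies (1), and $c_k\ge J^*$.

*c) Number of rounds.* The constraints (1) become stricter with $k$, so $c_k\le c_j$ for $j<k$. Combining (1) and (13),
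$$\Big(\sum_{j<k}n_j\,\mathrm{err}_j(c_k,w_k)^2\Big)^{1/2}\le\tfrac{16}7\tau.$$
By Assumption 1, there is $\Theta_k$ such that $J(\pi)+\mathbb E_\pi\Gamma_{w_k}-c_k=\langle\Theta_k,x(\pi)\rangle$ for all $\pi$, with
$$\|\Theta_k\|\le B+(B\sqrt p+1)\|w_k\|+1\le2BV.$$
Define
$$\Sigma_k=(2BV)^{-2}I+\sum_{j<k}n_jx(\pi_j)x(\pi_j)^\top.$$
Then $\|\Theta_k\|_{\Sigma_k}\le1+\frac{16}7\tau\le3\tau$.

Under $\pi_k$ we have $\Gamma_{w_k}=0$. If test $k$ ends, it follows that
$$\sqrt{n_k}\,|\langle\Theta_k,x(\pi_k)\rangle|\ge4\tau-\iota\ge3\tau.$$
Thus $n_k\|x(\pi_k)\|_{\Sigma_k^{-1}}^2\ge1$, and $\det\Sigma_{k+1}\ge2\det\Sigma_k$. The determinant can grow by a factor of at most $(1+4B^2V^2T)^p\le2^{\bar k}$. So at most $\bar k$ tests end.

*d) Regret.* Let $n$ be the length of the last test run begun in round $k$. Then $\Delta(\pi_k)\le8\tau/\sqrt n$. The $\lceil5\tau V\chi\sqrt n\rceil$ extra episodes of the summary cost at most $48\tau^2V\chi$. The other $T_k\le3n$ episodes of the round cost at most $14\tau\sqrt{T_k}$. By Cauchy–Schwarz and Lemma 7,
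$$R(T)\le\sqrt T+14\tau\sqrt{(\bar k+1)T}+48\bar k\tau^2V\chi=\tilde O\big(p\sqrt T+Bp^{9/2}\big).$$

*e) Communication.* Localization and the tests gossip $\tilde O(p^5)$ averages. The summaries contain at most $\bar kNn_s$ items, or at most $NH(QGb)^2$ items if localization is skipped. Both counts are polynomial in $p$, $B$ and $\log(T/\delta)$. Each item has $\tilde O(\ell+d)$ bits, and Lemma 1 completes the proof. □

## VI. Lower Bounds

### A. Centralized Learners

The usual hypercube argument for linear bandits [6] shows that the leading term of Theorem 2 is optimal.

**Proposition 1.** *Let $T\ge(NdH)^2$. For every centralized learner, some game satisfying Assumptions 1 and 3, with $B=1$, has $\mathbb E R(T)\ge NdH\sqrt T/32$.*

*Proof.* Take constant observations, $\mathcal A^i=\{0,1\}^d$ and $\varphi_h^i=a/\sqrt d$. The state records the actions $a\in\{0,1\}^{NdH}$. The team return is Bernoulli with mean $\frac12+\epsilon\langle\nu,a\rangle\in[\frac38,\frac58]$, where $\epsilon=1/(8\sqrt T)$ and $\nu$ is a uniform sign vector.

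Flipping one sign changes the law of the entire interaction by at most $18\epsilon^2T$ in KL divergence. By Pinsker's inequality, this is at most $\frac38$ in total variation. So in each episode, each coordinate of $a$ is suboptimal with probability at least $\frac5{16}$, at a cost of $\epsilon$. □

### B. Reproducing the Centralized Model

Consider $T$ i.i.d. transitions $(a^1,a^2,y)\in\{\pm1\}^3$ with $\mathbb E[y\mid a]=\theta(a^1+a^2)$ and $|\mathbb E\,a^1a^2|\le\frac12$. Agent $i$ sees $a^i$ and $y$. Pooled least squares estimates $\theta$ with error $O(T^{-1/2})$. The next result is a variant of the lower bound for estimating correlations in [10].

**Proposition 2.** *Fix $C>0$. A protocol that, for every such law, estimates $\theta$ within $C/\sqrt T$ with probability $\frac23$ must use $\Omega(T)$ bits.*

*Proof.* For $u,v\in\{\pm1\}^n$ held by different parties, distinguishing $\langle u,v\rangle\ge\sqrt n$ from $\langle u,v\rangle\le-\sqrt n$ with probability $\frac23$ takes $\Omega(n)$ bits, even with public coins [5].

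Using public coins, draw $y$ uniformly. With probability $\frac12$, set $a=\pm(u_j,v_j)$ with a uniform sign and index. Otherwise set $a=(y,y)$, $(y,-y)$ or $(-y,y)$, with probabilities $\frac12,\frac14,\frac14$. For $\varrho=\langle u,v\rangle/n$, the resulting law is
$$\tfrac18\big(1+\tfrac\varrho2a^1a^2+\tfrac14(a^1+a^2)y\big).$$
Thus $\theta=1/(4+2\varrho)$ and $|\theta-\frac14|\ge|\varrho|/12$. For $n=\lfloor T/(13C)^2\rfloor$, the estimate reveals the sign of $\varrho$. □

BAG-MARL avoids this bound by choosing its own batches.

### C. Additivity of the Mean

Consider a one-step game with known dynamics that are additive in the sense of [23]:
$$s'=a^1-a^2+\omega,\qquad a^i\in\{\pm1\}^d,\qquad \omega\sim\mathcal N\big(0,I/(100d)\big).$$
The state is public. Agent $i$ privately knows a set $X^i\subseteq\{\pm1\}^d$ and receives
$$r^i=\tfrac14\big(\mathbf 1\{a^i\in X^i\}+(1-\|s'\|)_+\big).$$
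A planner that knows both reward functions has no regret.

**Proposition 3.** *If a protocol uses $C$ bits and has $\mathbb E R(T)\le T/12$ in all these games, then $C+2(d+1)T=\Omega(2^d)$.*

*Proof.* Since $\mathbb E\|\omega\|\le0.1$, the mean of $(1-\|s'\|)_+$ is at least $0.9$ if $a^1=a^2$ and at most $0.1$ otherwise. Suppose the sets intersect. Then the team loses at least $\frac14$ unless both agents play the same element of $X^1\cap X^2$. So with probability at least $\frac23$, they do so in some episode.

Two parties can simulate an episode with public noise by exchanging their actions and membership bits. This decides whether two subsets of a $2^d$-element set intersect, which takes $\Omega(2^d)$ bits [20]. □

## VII. Limitations

Our results concern episodic games with exact finite-dimensional features. They do not cover general Gaussian process dynamics, and Proposition 3 shows that mean-additivity alone cannot replace Assumption 1.

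The second stage searches an exponentially large net. Its communication bound has degree about seventy in $p$, so its advantage over pooling is asymptotic in $T$. Whether the minimax rate can be reached with both polynomial time and polylogarithmic communication remains open.

Optimality holds over the class of Assumption 1, up to logarithms, once $T\ge B^2p^7$. For the subclass of linear MDPs with per-step rewards at most $1/H$, centralized learners can gain a further factor $\sqrt H$ [12]. Finally, we give no privacy guarantee, since short runs and sampled items reveal some individual features.

## VIII. Conclusion

In additive linear Markov games with describable menus, agents that see only their own observations, actions and rewards can match the minimax regret of centralized training for large $T$, up to logarithms, while exchanging polylogarithmically many bits. They do so without reconstructing the centralized model estimate, which can require linear communication. Batch averages suffice to explore, and after exploration a small weighted sample of each batch suffices to reach the optimal rate.
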